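# Worst-case rates of the Heavy Ball ODE and of accelerated first-order methods coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for inertial algorithms are usually found on the Heavy Ball ODE and then proved again for a discrete scheme. We show that, for ill-conditioned convex problems, the second proof can be dispensed with. For any time-dependent friction, the worst case of an explicit proximal scheme with step $\sqrt{2/L}$ converges to the worst case of the ODE as $L\to\infty$. This step is optimal. The proof shows that every run of the scheme stays close to an exact trajectory of the ODE for another convex function, in higher dimension and with the same geometry. As consequences, no time-dependent or delayed feedback friction improves on the exponent $\sqrt{2\mu}$ for strongly convex functions. Under quadratic growth, we determine the exact exponent for every constant friction, and we obtain a faster algorithm for composite problems.

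**Key-words.** Heavy Ball method, ODEs, discretization, worst-case analysis, quadratic growth, lower bounds.

## 1 Introduction

Consider the minimization of a convex function $F$ on $\mathbb R^n$, with minimum $F^*$ and set of minimizers $X^*\neq\emptyset$. Since the works of Polyak [16] and of Su, Boyd and Candès [17], inertial algorithms have been studied through the equation
$$\ddot x(t)+\alpha(t)\dot x(t)+\nabla F(x(t))=0,\tag{1}$$
whose mechanical energy is
$$E_x(t)=F(x(t))-F^*+\tfrac12|\dot x(t)|^2 .$$

Aujol, Dossal and Rondepierre [2] proved that for $\mu$-strongly convex functions, the friction $\alpha=3\sqrt{\mu/2}$ gives
$$F(x(t))-F^*\le Ce^{-\sqrt{2\mu}\,t}E_x(0),\tag{2}$$
and that no constant friction does better (see also [15]). The constant $C$ depends neither on the dimension nor on the smoothness of $F$. A separate discrete analysis then led them to an algorithm with exponent $\sqrt{2\kappa}$ per iteration, where $\kappa=\mu/L$ and $L$ is the Lipschitz constant of the gradient. This two-stage approach is standard, and it raises three questions.

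1. Does a bound for (1) imply a bound for an algorithm, whatever its proof?
2. How many gradient evaluations does one unit of time cost?
3. Can the known exponents be improved by a finer analysis or a more elaborate friction?

Classical numerical analysis does not answer the first question. Acceleration requires a step $h$ of order $1/\sqrt L$. The worst function therefore becomes stiffer as $h\to0$, and the iterates need not approach its trajectory. Polyak's scheme, for instance, is consistent with (1) but is not accelerated [9].

Our main result, Theorem 4, answers the first two questions. Take any friction, and take the class of convex functions, of strongly convex functions, or of convex functions with a given growth. Then every dimension-free bound for (1) at time $T$, in terms of the initial energy and distance to $X^*$, holds asymptotically for an explicit scheme after $T\sqrt{L/2}$ iterations. The converse also holds, and no method can use fewer gradients in general. The scheme applies to composite functions. The same statement holds for the usual inertial Forward-Backward scheme with $T\sqrt L$ iterations.

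The mechanism is the following. The schemes lose energy when they meet a stiff part of $F$, whereas (1) loses energy only through friction. We store the missing energy in small, fast oscillations in additional variables, and we build a convex function for which the resulting curve solves (1) exactly (Theorem 1).

This construction also produces lower bounds for the ODE, which address the third question. The table lists decay exponents of $F-F^*$.

| Hypothesis | Setting | Previously known | This paper |
|---|---|---|---|
| Strong convexity | ODE | $\sqrt{2\mu}$, best among constant frictions [2] | Best among time-dependent and delayed feedback frictions (Th. 2) |
| Quadratic growth | ODE | At least $(2-\sqrt2)\sqrt\mu$ [3] | Exact exponent for each constant friction; $2-\sqrt2$ is sharp (Th. 3) |
| Quadratic growth | Composite algorithms | $(2-\sqrt2)\sqrt\kappa$ with a unique minimizer [3]; $\frac{2}{3\sqrt3}\sqrt\kappa$ in general [4] | $(2\sqrt2-2-o(1))\sqrt\kappa$ in general (Cor. 1) |

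Earlier links between ODEs and algorithms transport particular certificates: Lyapunov functions [20, 22], matrix inequalities [7, 12] or positive semidefinite kernels [11]. We are not aware of an earlier result that transports the worst case itself. Our proof borrows three ideas: evolution variational inequalities [1], the absorption of a defect by fast oscillations [6, 13], and smooth convex interpolation [18].

The equivalence has limits. It is asymptotic in $L$ on a fixed time interval, and it yields bounds for all iterations only when it can be iterated, as for linear rates. It uses convexity, so it does not cover the nonconvex functions allowed in [2].

Section 2 fixes the classes of functions. Section 3 deals with the ODE and Section 4 with the algorithms. The proofs are gathered in Section 5.

## 2 Preliminaries: geometric classes and worst cases

All objective functions are proper, convex and lower semicontinuous, and they attain their minimum. We normalize $F^*=0$. A *friction* is a locally Lipschitz function $\alpha:[0,\infty)\to[0,\infty)$.

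**Definition 1.** A *geometric class* $\mathcal C$ is one of the following families, taken over all dimensions.

- $\mathcal S_\mu$, the $\mu$-strongly convex functions. In this case we set $m=\mu$ and $\varphi(r)=\mu r^2/2$.
- The functions satisfying $F\ge\varphi(d(\cdot,X^*))$, where $\varphi$ is convex on $[0,\infty)$, $\varphi'$ is Lipschitz and $\varphi(0)=\varphi'(0)=0$. In this case we set $m=0$.

In the second case, $\varphi=0$ gives all convex functions, and $\varphi(r)=\mu r^2/2$ gives the class $\mathcal G_\mu$ of functions with quadratic growth. Minimizers need not be unique.

We call $F$ *smooth* if $\nabla F$ is Lipschitz, with any constant. Given $\mathcal C$ and $\alpha$, the worst cases of the ODE are
$$\mathcal E(T,M,R)=\sup E_x(T),\qquad \mathcal V(T,M,R)=\sup\ \min_{t\le T}F(x(t)).$$
The suprema run over smooth $F\in\mathcal C$ and over solutions of (1) with $E_x(0)\le M$ and $d(x(0),X^*)\le R$.

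For constant friction, $E_x'=-2\alpha(E_x-F(x))$. Hence, if $C\ge1$ and $\lambda\le2\alpha/3$,
$$F(x(t))\le Ce^{-\lambda t}E_x(0)\ \ \forall t\quad\Longrightarrow\quad E_x(t)\le\tfrac32Ce^{-\lambda t}E_x(0)\ \ \forall t.\tag{3}$$

We will use the following lower bound.

**Theorem A (Drori and Taylor [8]).** *Let $0<\mu<L$. Consider a deterministic method that starts from $\xi_0\in\mathbb R^n$ and makes at most $N$ calls to $(F,\nabla F)$, where $n$ is large enough in terms of $N$. There is $F\in\mathcal S_\mu$ with $L$-Lipschitz gradient and $|\xi_0-x^*|\le1$ for which the output is at distance at least $(1-\sqrt\kappa)^N$ from the minimizer $x^*$.*

## 3 The continuous case

### 3.1 Relaxed solutions

Fix $T,M,R>0$ and a function $F\in\mathcal C$, not necessarily smooth.

**Definition 2.** Let $y:[0,T+1]\to\mathbb R^n$ be Lipschitz with $d(y(0),X^*)\le R$. Let $U,K:[0,T+1]\to[0,M]$ be measurable, let $E_0\in\mathbb R$, and set
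$$E(t)=E_0-2\int_0^t\alpha K .$$
Let $\mathcal B$ be the closed ball with center $y(0)$ and radius $R+\sqrt{2M}(T+1)$. We call $(y,U,K)$ a *relaxed solution* if

- (R1) $U\ge F(y)$, and $K\ge\frac12|\dot y|^2$ almost everywhere;
- (R2) $U+K=E$;
- (R3) for every $z\in\mathcal B$, the function $a=\frac12|y-z|^2$ satisfies, as a distribution,
$$a''+\alpha a'+ma\le 2K-U+F(z).$$

It is a relaxed solution *with defect $\delta$* if (R1) holds, and (R2) and (R3) hold up to an error $\delta\|\psi\|_{C^2}$ when tested against any nonnegative $\psi\in C_c^\infty(0,T+1)$.

A solution of (1) satisfies (R1)–(R3) with $U=F(x)$ and $K=\frac12|\dot x|^2$. These are the relations on which the Lyapunov analysis of [2] rests, written for all $z$. The next theorem shows that they contain all the dimension-free information about (1).

**Theorem 1.** *Let $\mathcal C$ be a geometric class and let $T,A,M,R>0$ and $0<\varepsilon\le1$. There is $\delta>0$, depending only on these data, with the following property.*

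*Assume that $\alpha\le A$ and $|\dot\alpha|\le A$ on $[0,T+1]$. Let $(y,U,K)$ be a relaxed solution with defect $\delta$ for some $F\in\mathcal C$ on $\mathbb R^n$. Then there are a Euclidean space containing $\mathbb R^n$, a smooth function $\hat F\in\mathcal C$ on it with $\min\hat F=0$, and a solution $Z$ of (1) for $\hat F$ such that, for all $t\in[0,T]$,*
$$|Z(t)-y(t)|\le\varepsilon,\qquad \hat F(Z(t))\ge\inf_{[t,t+\varepsilon]}U,\qquad E(t)\le E_Z(t)\le E(t)+\varepsilon .$$
*Moreover, $d(Z(0),\operatorname{argmin}\hat F)\le R+\varepsilon$.*

### 3.2 Optimality of the decays

A *feedback with bound $A$ and delay $\Delta>0$* is a deterministic rule that fixes $\alpha$ on $[0,t+\Delta]$ from any record of $(x,\dot x,F(x),\nabla F(x))$ on $[0,t)$. It must do so consistently in $t$, and always produce $0\le\alpha\le A$ and $|\dot\alpha|\le A$. Since $A$ and $\Delta$ are arbitrary, this includes smoothed versions of adaptive restarts.

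**Theorem 2.** *Let $\mu,T>0$. For every friction, there are a smooth $F\in\mathcal S_\mu$ and a solution of (1) with $E_x(0)>0$ such that*
$$\min_{t\le T}F(x(t))-F^*\ \ge\ \tfrac1{30}\,e^{-\sqrt{2\mu}\,T}E_x(0).$$
*The same holds for every feedback, with $F$ defined on a separable Hilbert space.*

Under quadratic growth, the worst case can be computed for each constant friction.

**Theorem 3.** *Let $\alpha,\mu>0$, and let $\lambda$ be the unique solution in $(0,2\alpha/3)$ of*
$$\alpha\lambda+\frac{\lambda^3}{2\alpha-3\lambda}=\mu.\tag{4}$$

- *For every smooth $F\in\mathcal G_\mu$, the solutions of (1) satisfy $E_x(t)\le6(1+\alpha^2/\mu)\,e^{-\lambda t}E_x(0)$.*
- *For every $T$, there are a smooth $F\in\mathcal G_\mu$ and a solution with $F(x(t))\ge\frac23e^{-\lambda t}E_x(0)>0$ on $[0,T]$.*

*The largest value of $\lambda$ is $(2-\sqrt2)\sqrt\mu$, reached at $\alpha=(2-\frac{\sqrt2}2)\sqrt\mu$.*

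The first item is a mild extension of the analysis in [3]. The second shows that no other argument can improve it with a constant uniform over the class.

## 4 The discrete case

### 4.1 Two schemes

Let $F=f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. When $\mathcal C=\mathcal S_\mu$, we assume as in [2] that $f$ itself is $\mu$-strongly convex. Given a step $h$, set $b_k=e^{-h\alpha(kh)}$.

**Scheme (A).** Take $h=\sqrt{2/L}$ and $h_k=\frac h2(1+b_k)$, and iterate
$$\begin{cases}p_k=x_k+\frac h2v_k,\\ x_{k+1}=\operatorname{prox}_{hh_kg}\big(x_k+h_k(v_k-h\nabla f(p_k))\big),\\ v_{k+1}=b_k(x_{k+1}-x_k)/h_k.\end{cases}$$
The output is $y_k=x_k-\frac h2v_k$. A run starts from a pair $(p_{-1},v_0)$, with
$$x_0=\operatorname{prox}_{g/L}\big(p_{-1}+\tfrac h2v_0-\tfrac1L\nabla f(p_{-1})\big).$$
The potential energy is the usual upper model of $F(y_k)$:
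$$U_k=f(p_{k-1})+\langle\nabla f(p_{k-1}),y_k-p_{k-1}\rangle+\tfrac L2|y_k-p_{k-1}|^2+g(y_k).$$
If $v_0=0$, then $U_0\le F(p_{-1})$. When $g=0$, this scheme has the form of the optimized gradient and triple momentum methods [10, 21].

**Scheme (B).** Take $h=1/\sqrt L$ and $U_k=F(y_k)$, and iterate
$$p_k=y_k+hv_k,\qquad y_{k+1}=\operatorname{prox}_{g/L}\big(p_k-\tfrac1L\nabla f(p_k)\big),\qquad v_{k+1}=b_k\frac{y_{k+1}-y_k}h .$$
This is the inertial Forward-Backward scheme of [5, 14] with momentum $b_k$.

For either scheme, set $E_k=U_k+\frac12|v_k|^2$ and $N=\lceil T/h\rceil$, and define
$$\mathcal E_L(T,M,R)=\sup E_N,\qquad \mathcal V_L(T,M,R)=\sup\ \min_{k\le N}F(y_k).$$
The suprema run over all $F=f+g\in\mathcal C$ as above, and over all runs with $E_0\le M$ and $d(y_0,X^*)\le R$.

### 4.2 Equality of the worst cases

**Theorem 4.** *Consider either scheme, any geometric class and any friction. For all $T,M,R>0$ and $0<\varepsilon<\min(1,T)$, as $L\to\infty$,*
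$$\mathcal E(T,M,R)\le\liminf\mathcal E_L(T,M,R)\le\limsup\mathcal E_L(T,M,R)\le\mathcal E(T,M+\varepsilon,R+\varepsilon),$$
$$\mathcal V(T,M,R)\le\liminf\mathcal V_L(T,M,R)\le\limsup\mathcal V_L(T,M,R)\le\mathcal V(T-\varepsilon,M+\varepsilon,R+\varepsilon).$$
*In particular, $\mathcal E_L\to\mathcal E$ for $\mathcal S_\mu$, for $\mathcal G_\mu$ and for the class of all convex functions.*

Linear rates then hold for all iterations.

**Corollary 1.** *Let $\mathcal C$ be $\mathcal S_\mu$ or $\mathcal G_\mu$, and let $\alpha$ be constant. Suppose that $E_x(t)\le C_0e^{-\lambda t}E_x(0)$ for all smooth $F\in\mathcal C$ and all solutions of (1). For each $\lambda'\in(0,\lambda)$, there is $C$ such that, for all large $L$, both schemes satisfy*
$$F(y_k)\le Ce^{-\lambda'hk}E_0\qquad\text{for all }k\ge0\text{ and all }F=f+g\in\mathcal C .$$

For small $\kappa$, Scheme (A) therefore has the following exponents per iteration.

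- On $\mathcal G_\mu$, Theorem 3 gives $(2\sqrt2-2-\varepsilon)\sqrt\kappa$, with no assumption on $X^*$.
- On $\mathcal S_\mu$, (2) and (3) give $(2-\varepsilon)\sqrt\kappa$. Thus the continuous result of [2] already implies the optimal exponent, which was obtained by other means in [21] and, for composite functions, in [19].

The second item shows that the step $\sqrt{2/L}$ is optimal. A method using one gradient per iteration and satisfying Corollary 1 with $h=c/\sqrt L$, $c>\sqrt2$, would contradict Theorem A.

## 5 Proofs

### 5.1 Proof of Theorem 1

The constants in $O(\cdot)$ depend only on $\mathcal C,T,A,M,R$. We often write the time as a subscript. Set
$$r(t)=\frac\varepsilon3\exp\Big(-\int_0^t\alpha\Big)\ \ge\ r_*:=\frac\varepsilon3e^{-A(T+1)} .$$
Choose $\tau\le\varepsilon/2$ so small that each error $O(\tau)$ below is at most $r_*/10$. Put $\rho=\tau^2$ and $\delta=\tau^7$. Fix a smooth probability density $\eta$ supported in $(0,1)$. For any function $u$, write
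$$u^\rho(t)=\int u(t+\rho\sigma)\eta(\sigma)\,d\sigma,$$
and define $u^\tau$ in the same way.

**Step 1: smoothing.** Let $\bar y=y^\rho$ and $\bar G=-\bar y''-\alpha\bar y'$. For $a=\frac12|y-z|^2$, we have
$$a^\rho=\tfrac12|\bar y-z|^2+V,$$
where $V=\frac12\big((|y|^2)^\rho-|\bar y|^2\big)$ does not depend on $z$. The function $2V$ is a local variance of $y$, and $V'$ is a local covariance of $y$ and $\dot y$. Since $|\dot y|\le\sqrt{2M}$, we get $V=O(\rho^2)$ and $V'=O(\rho)$. Also, $(\alpha a')^\rho=\alpha(a^\rho)'+O(\rho)$.

Test (R3) against $\rho^{-1}\eta((\cdot-t)/\rho)$, whose $C^2$ norm is $O(\rho^{-3})$. Since $\delta\rho^{-3}=\tau$, we obtain on $[0,T+\tau]$, for all $z\in\mathcal B$,
$$U^\rho-2K^\rho+|\bar y'|^2+\langle\bar G,z-\bar y\rangle+\tfrac m2|z-\bar y|^2\le F(z)-V''+O(\tau).\tag{5}$$

**Step 2: shifted copies.** The term $V''$ need not be small, but its averages are. Let $\mathcal H=L^2(\eta(\sigma)d\sigma;\mathbb R^n)$, and identify $\mathbb R^n$ with the constant functions. Define
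$$Y_t(\sigma)=\bar y(t+\tau\sigma),\qquad G=-\ddot Y-\alpha\dot Y,\qquad\tilde U=(U^\rho)^\tau,\qquad\tilde K=(K^\rho)^\tau .$$
Then $G_s(\sigma)=\bar G(s+\tau\sigma)+O(\tau)$, and two integrations by parts give $(V'')^\tau=O(\rho^2/\tau^2)$.

Let $\zeta\in\mathcal H$ take its values in $\mathcal B$. Apply (5) at time $s+\tau\sigma$ with $z=\zeta(\sigma)$, and average over $\sigma$:
$$\tilde U_s-2\tilde K_s+|\dot Y_s|^2+\langle G_s,\zeta-Y_s\rangle+\tfrac m2|\zeta-Y_s|^2\le\int F(\zeta)\,\eta\,d\sigma+O(\tau).\tag{6}$$
By (R1) and Jensen's inequality,
$$\int F(Y_t)\,\eta\,d\sigma\le\tilde U_t,\qquad|\dot Y|^2\le2\tilde K.\tag{7}$$
By (R2), and because $E$ and $\alpha$ are Lipschitz,
$$\tilde U+\tilde K=E+O(\tau),\qquad E(t)=E_0-2\int_0^t\alpha\tilde K+O(\tau).\tag{8}$$

**Step 3: fast oscillations.** Let $\Gamma(u)=(2/\pi)^{1/4}e^{-(\cdot-u)^2}\in L^2(\mathbb R)$. Then $\langle\Gamma(u),\Gamma(u')\rangle=e^{-(u-u')^2/2}$. With $J(u)=(1-u^2)e^{-u^2/2}$, differentiation gives
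$$|\Gamma'|=1,\qquad\langle\Gamma''(u'),\Gamma(u)\rangle=-J(u-u'),\qquad\langle\Gamma'''(u'),\Gamma'(u)\rangle=J''(u-u').$$

The function $\Theta=2\tilde K-|\dot Y|^2+2r^\tau$ is $C^\infty$, and $\Theta\ge2r_*$ by (7). For a large frequency $\nu$, define
$$w_t=\nu^{-1}\sqrt{\Theta_t}\,\Gamma(\nu t),\qquad Z=(Y,w),\qquad P=-\ddot Z-\alpha\dot Z=(G,P^w),$$
$$\phi_t=E_0+2r(0)-\tfrac12|\dot Z_t|^2-\int_0^t\alpha|\dot Z|^2 .$$
Thus $\phi'=\langle P,\dot Z\rangle$. The function $\hat F$ will have value $\phi_t$ and gradient $P_t$ at $Z_t$.

Write $O_\tau$ for bounds that may also depend on $\tau$ and $\varepsilon$. We have
$$|\dot w|^2=\Theta+O_\tau(1/\nu),\qquad\langle P^w_s,w_t\rangle=\sqrt{\Theta_s\Theta_t}\,J(\nu(t-s))+O_\tau(1/\nu).\tag{9}$$
Take $\nu$ large enough that all errors $O_\tau(1/\nu)$ are below $\tau$. This choice does not depend on the relaxed solution. From (8), (9) and $r'=-\alpha r$, we get
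$$|Z-y|=O(\tau),\qquad\phi=\tilde U+r+O(\tau),\qquad\phi+\tfrac12|\dot Z|^2=E+2r+O(\tau).\tag{10}$$

Introduce
$$\ell_s(\zeta)=\phi_s+\langle P_s,\zeta-Z_s\rangle+\tfrac m2|\zeta-Z_s|^2,\qquad D(t,s)=\phi_t-\ell_s(Z_t).$$
By (9) and (10),
$$\phi_s-\langle P^w_s,w_s\rangle=\tilde U_s-2\tilde K_s+|\dot Y_s|^2-r_s+O(\tau).$$
Hence (6) with $\zeta=z$ gives
$$\ell_s(z)\le F(z)-r_s+O(\tau)\qquad(z\in\mathcal B).\tag{11}$$

We claim that, for some $c>0$,
$$D(t,s)\ge c(t-s)^2\qquad(s,t\in[0,T]).\tag{12}$$
Put $u=\nu(t-s)$. Suppose first that $|u|\ge1$, so that $J(u)\le0$. Then (6) with $\zeta=Y_t$, together with (7) and (9), gives $\ell_s(Z_t)\le\tilde U_t-r_s+O(\tau)$. By (10), $D(t,s)\ge r_*$.

Suppose now that $|u|\le1$. Since $\phi'=\langle P,\dot Z\rangle$ and $P$ is Lipschitz,
$$D(t,s)=\int_s^t\!\!\int_s^{t'}\langle\dot P_{s'},\dot Z_{t'}\rangle\,ds'\,dt'-\tfrac m2|Z_t-Z_s|^2.\tag{13}$$
The integrand equals $-\nu^2\Theta_sJ''(\nu(t'-s'))+O_\tau(\nu)$. Using $J(u)\le1-u^2$, we get
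$$D(t,s)=\Theta_s(1-J(u))+O_\tau(u^2/\nu)\ge r_*u^2 .$$
This proves (12).

**Step 4: finite dimension.** Project $Z$ orthogonally onto a finite-dimensional subspace containing $\mathbb R^n$, and define $P,\phi,\ell,D$ from the projected curve by the same formulas. By compactness, the projected curve can be made arbitrarily close to $Z$ in $C^3([0,T])$. Then (10) and (11) persist. By (13), $D$ changes by an arbitrarily small multiple of $(t-s)^2$, so (12) persists as well.

**Step 5: the convex function.** The function $\ell_s-\frac m2|\cdot|^2$ is affine with slope $Q_s=P_s-mZ_s$, and $Q$ is Lipschitz in $s$. By (12), we can choose $\gamma>0$ such that
$$D(t,s)\ge\tfrac\gamma2|Q_t-Q_s|^2,\qquad\tfrac\gamma2|Q_s|^2\le r_*/10 .$$
Define the convex Lipschitz function
$$\Psi_0=\max_{s\in[0,T]}\big(\ell_s-\tfrac m2|\cdot|^2+\tfrac\gamma2|Q_s|^2\big).$$
At the point $Z_t-\gamma Q_t$, the piece of index $t$ exceeds the piece of index $s$ by $D(t,s)-\frac\gamma2|Q_t-Q_s|^2\ge0$. Hence $Q_t\in\partial\Psi_0(Z_t-\gamma Q_t)$.

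Let $\Psi$ be $\frac m2|\cdot|^2$ plus the Moreau envelope of $\Psi_0$ with parameter $\gamma$. Then $\Psi$ is smooth, $\Psi-\frac m2|\cdot|^2$ is convex and Lipschitz, and
$$\Psi(Z_t)=\phi_t,\qquad\nabla\Psi(Z_t)=P_t,\qquad\Psi\le\max_s\ell_s+r_*/10 .$$

It remains to impose the minimum and the growth. Let $S=X^*\cap\mathcal B$ and $\Phi=\varphi(d(\cdot,S))$. By (11), $\Psi\le-r_*/2$ on $S$. The projection of each $y(t')$ onto $X^*$ lies in $\mathcal B$, so $\Phi(y(t'))\le F(y(t'))\le U(t')$. Averaging over $t'\in[t,t+2\tau]$ gives $\Phi(Z_t)\le\tilde U_t+O(\tau)$. By (10), it follows that $\Psi\ge\Phi+r_*/2$ along $Z$.

Take a convex $C^2$ function $\chi$ with $\chi(u)=\max(u,0)$ for $|u|\ge r_*/4$, and set
$$\hat F=\Phi+\chi(\Psi-\Phi).$$
The map $(a,b)\mapsto a+\chi(b-a)$ is convex, is nondecreasing in each variable, and commutes with adding a common term to $a$ and $b$. So $\hat F-\frac m2|\cdot|^2$ is convex. Moreover $\hat F\ge\Phi$, and $\hat F=0$ on $S$. Hence $\hat F\in\mathcal C$, and its minimizers include $S$.

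The gradient of $\hat F$ is Lipschitz, because $\nabla(\Psi-\Phi)$ is bounded on the set $\{|\Psi-\Phi|\le r_*/4\}$. Indeed, either $\Psi-\Phi$ is Lipschitz, or $m=0$ and $\varphi$ is superlinear, in which case this set is bounded.

Finally, $\hat F=\Psi$ near the curve, so $Z$ solves (1) for $\hat F$. The stated estimates follow from (10). ∎

### 5.2 Proofs of Theorem 4 and Corollary 1

Set $G_k=L(p_k-y_{k+1})$, $u_k=v_k-hG_k$ and $\theta=1/(Lh^2)\in\{\frac12,1\}$. Both schemes satisfy
$$p_k=y_k+hv_k,\qquad v_{k+1}=b_ku_k,\qquad y_{k+1}-y_k=h\big((1-\theta)v_k+\theta u_k\big).\tag{14}$$

**Lemma 1.** *We have $U_k\ge F(y_k)$ and $B_k:=E_k-U_{k+1}-\frac12|u_k|^2\ge0$. Moreover, for every $z$,*
$$F(z)\ge U_{k+1}+\langle G_k,z-y_{k+1}\rangle-\tfrac1{2L}|G_k|^2+\tfrac m2|z-p_k|^2-2B_k.\tag{15}$$

*Proof.* For Scheme (B), inequality (15) without its last term is the standard proximal gradient inequality [2, Lemma 8]. Taking $z=y_k$ in it gives $B_k\ge0$.

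For Scheme (A), $U_k\ge F(y_k)$ is the descent lemma. Replacing $F$ by $h^2F$ and $v_k$ by $hv_k$, we may assume that $h=1$ and $L=2$. Let $d_k=\nabla f(p_k)$, and let $e_k\in\partial g(x_k)$ be the subgradient produced by the proximal step. Then
$$G_k=d_k+e_{k+1},\qquad x_{k+1}=x_k+h_ku_k,\qquad y_{k+1}=x_k+\tfrac12u_k,$$
$$U_{k+1}=f(p_k)-\tfrac14|d_k|^2+\tfrac14|e_{k+1}|^2+g(y_{k+1}).$$
The formulas for $G_k$ and $U_{k+1}$ also hold for $k=-1$.

Since $f$ is convex with $2$-Lipschitz gradient,
$$f(p_{k-1})\ge f(p_k)+\langle d_k,p_{k-1}-p_k\rangle+\tfrac14|d_k-d_{k-1}|^2 .$$
As $p_{k-1}-p_k=\frac12(d_{k-1}+e_k)-v_k$, this reads
$$\big(f(p_{k-1})-\tfrac14|d_{k-1}|^2\big)-\big(f(p_k)-\tfrac14|d_k|^2\big)+\tfrac12|v_k|^2\ge\tfrac12|v_k-d_k|^2+\tfrac12\langle d_k,e_k\rangle .$$
The point $y_{k+1}$ lies on the segment $[x_k,x_{k+1}]$. Convexity of $g$ therefore gives
$$g(y_k)-g(x_k)\ge-\tfrac12\langle e_k,v_k\rangle,\qquad g(x_k)-g(y_{k+1})\ge-\tfrac12\langle e_{k+1},u_k\rangle .$$
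Add the last three inequalities and substitute $d_k=v_k-u_k-e_{k+1}$. This yields
$$B_k\ge\tfrac12\langle e_{k+1}-e_k,u_k\rangle+\tfrac14|e_{k+1}-e_k|^2,$$
and the right side is nonnegative by monotonicity of $\partial g$.

To get (15), add the lower models of $f$ at $p_k$ and of $g$ at $x_{k+1}$. The result is (15) with $\beta(y_{k+1})$ in place of $2B_k$, where
$$\beta=g-g(x_{k+1})-\langle e_{k+1},\cdot-x_{k+1}\rangle .$$
The function $\beta$ is convex, nonnegative and zero at $x_{k+1}$. Since $h_k\le1$,
$$\beta(y_{k+1})\le\beta(x_k)\le\langle e_{k+1}-e_k,x_{k+1}-x_k\rangle\le2B_k.\qquad∎$$

**Lemma 2.** *Assume that $\alpha\le A$ and $|\dot\alpha|\le A$ on $[0,T+1]$, and that $h\le1$. Every run with $E_0\le M$ and $d(y_0,X^*)\le R$ defines a relaxed solution with defect $O(h)$, such that*
$$y(kh)=y_k,\qquad E(0)=E_0,\qquad E_k\le E(kh)+O(h),$$
*and $U\ge\min(U_k,U_{k+1})$ on $[kh,(k+1)h]$. The constants depend only on $m,T,A,M,R$.*

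*Proof.* We keep track of the lost energy through
$$H_0=0,\qquad H_{k+1}=b_k^{2/3}(H_k+B_k).$$
It decays at the rate $2\alpha/3$ found in [2] for $|x|+\frac\mu2x^2$. By the definition of $B_k$,
$$(E_k+H_k)-(E_{k+1}+H_{k+1})=\tfrac12(b_k^{-2}-1)|v_{k+1}|^2+(b_k^{-2/3}-1)H_{k+1}.\tag{16}$$
So $E_k+H_k\le M$. Lemma 1 also gives $\sum B_k\le M$ and $|u_k|^2\le2E_k$. In particular, $u_k=v_{k+1}+O(h)$.

Let $y$ and $U$ be the piecewise linear interpolations of $y_k$ and of $U_k+\frac23H_k$ at the times $kh$. On $[kh,(k+1)h)$, let
$$K=\tfrac{1-\theta}2|v_k|^2+\tfrac\theta2|u_k|^2+\tfrac13H_k .$$
Then $0\le U,K\le M$, and (R1) follows from convexity and (14).

We use the following rule repeatedly. Suppose that $(c_k)$ and $(\omega_k)$ are bounded and that $\omega_{k+1}-\omega_k=O(h)$. Then replacing $c_k$ by $c_{k+1}$ in a sum $h\sum\omega_kc_k$ with $O(1/h)$ consecutive terms changes it by $O(h)$.

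The right side of (16) equals $h\alpha(kh)\big(|v_{k+1}|^2+\frac23H_{k+1}\big)+O(h^2)$. Summing and applying the rule gives
$$E_k+H_k=E(kh)+O(h).$$
Let $\psi\ge0$ be a test function with $\|\psi\|_{C^2}\le1$, and let $\psi_k$ be its mean on $[kh,(k+1)h]$. The rule gives
$$\int\psi(U+K)=h\sum\psi_k(E_k+H_k)+O(h),$$
which proves (R2). It also gives
$$\int\psi(2K-U)=h\sum\psi_k(|v_k|^2-U_k)+O(h).\tag{17}$$

For (R3), fix $z\in\mathcal B$ and put $c_k=\langle v_k,y_k-z\rangle$. By (14), $a'=(1-\theta)c_k+\theta c_{k+1}+O(h)$ on the $k$-th interval. The rule and a summation by parts then give
$$\int\psi(a''+\alpha a')=\int(\alpha\psi-\psi')a'=\sum\psi_k(b_k^{-1}c_{k+1}-c_k)+O(h).$$
Since $\frac1{2L}|G_k|^2=\frac\theta2|u_k-v_k|^2$, relations (14) and (15) imply
$$\begin{aligned}b_k^{-1}c_{k+1}-c_k&=\langle v_k,y_{k+1}-y_k\rangle+h\langle G_k,z-y_{k+1}\rangle\\&\le h\Big[F(z)-U_{k+1}+\tfrac\theta2|u_k|^2+\big(1-\tfrac\theta2\big)|v_k|^2-\tfrac m2|z-p_k|^2+2B_k\Big].\end{aligned}$$
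Multiply by $\psi_k$ and sum. The coefficient of $F(z)$ is exactly $\int\psi$, and the terms $B_k$ contribute at most $2hM$. Applying the rule once more, together with $p_k=y_k+O(h)$ and (17), proves (R3). ∎

*Proof of Theorem 4.* For large $L$, the defect in Lemma 2 is below the threshold $\delta$ of Theorem 1, uniformly over all functions and runs. The resulting trajectory satisfies $E_Z(0)\le M+\varepsilon$ and starts within $R+\varepsilon$ of a minimizer. Moreover,
$$E_N\le E_Z(T)+O(h),\qquad\min_{k\le N}F(y_k)\le\min_{t\le T-\varepsilon}\hat F(Z(t)).$$
This proves the upper bounds.

For the lower bounds, fix a smooth $F\in\mathcal C$ and an admissible solution $x$ of (1). Take $g=0$ and $v_0=\dot x(0)$. Start Scheme (A) from $p_{-1}=x(0)$, or Scheme (B) from $y_0=x(0)$. For large $L$ this run is admissible, since a gradient step increases neither the value nor the distance to $X^*$. By (14), both schemes are consistent one-step methods for (1). As $F$ is fixed, they converge to $(x,\dot x)$ uniformly on bounded intervals, which gives the lower bounds.

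The last three classes in the statement are invariant under $F\mapsto c^2F(\cdot/c)$. Hence $\mathcal E(T,c^2M,cR)=c^2\mathcal E(T,M,R)$, and we may let $\varepsilon\to0$. ∎

*Proof of Corollary 1.* Choose $T$ such that $3C_0e^{-\lambda T}\le e^{-\lambda'(T+1)}$. Apply Theorem 4 with $M=1$ and $R=\sqrt{2/\mu}$, and use the scaling above. For large $L$, every run satisfies
$$E_N\le3C_0e^{-\lambda T}E_0\le e^{-\lambda'hN}E_0 .$$
The tail of a run is again a run, and $E_k$ is nonincreasing. Iterating gives the claim with $C=e^{\lambda'(T+1)}$. ∎

### 5.3 Proof of Theorem 2

Fix a small $\varepsilon>0$, and consider the following first-order method on $\mathcal S_\mu$, for $|\xi_0-x^*|\le1$.

1. Perform $N_0=\lceil\kappa^{-1/2}\rceil$ steps of Nesterov's method. By [5, Theorem 4.4], this gives a point $p_{-1}$ with $F(p_{-1})\le2L/N_0^2\le2\mu$.
2. Run Scheme (A) with $g=0$ and $v_0=0$ for $\lceil(T+\varepsilon)/h\rceil$ steps.
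3. Return the point $y_k$ with the smallest $U_k$.

This method makes at most $N_1=N_0+\lceil(T+\varepsilon)/h\rceil+1$ oracle calls. By Theorem A, there is a function for which
$$\min_kU_k\ \ge\ \frac\mu2(1-\sqrt\kappa)^{2N_1}\ \xrightarrow[L\to\infty]{}\ \frac\mu2e^{-2-\sqrt{2\mu}(T+\varepsilon)} .$$
Continue the run up to time $T+1$, and apply Lemma 2 and Theorem 1 with $M=2\mu$ and $R=2$. For large $L$, we obtain a trajectory with $E_Z(0)\le2\mu+\varepsilon$ and $\hat F(Z(t))\ge\min_kU_k$ on $[0,T]$. Since $4e^2<30$, the first assertion follows.

For a feedback, take $\varepsilon<\Delta$ and omit Step 4 of Section 5.1. Step 5 remains valid in the Hilbert space $\mathcal H\times L^2(\mathbb R)$. The parameters $\tau,\nu,h$ can be fixed in advance, since they depend on the friction only through $A$.

The record of $(Z,\dot Z,\phi+F^*,P)$ on $[0,t]$ is given by explicit formulas. They involve only the friction and the oracle answers up to time $t+\varepsilon$. They do not require knowledge of $F^*$ or $x^*$.

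The method can therefore compute this record as it runs. From $\alpha$ on $[0,t+\varepsilon]$ it obtains the record on $[0,t]$, and the feedback then supplies $\alpha$ on $[0,t+\Delta]$. We freeze $\alpha$ after time $T$. This is still a deterministic first-order method, so the argument above applies to it. By construction, $Z$ is the closed-loop trajectory for $\hat F+F^*$ on $[0,T]$. ∎

### 5.4 Proof of Theorem 3

The left side of (4) increases from $0$ to $+\infty$ on $(0,2\alpha/3)$, so $\lambda$ is well defined. With $j=(2\alpha-3\lambda)/\lambda$, equation (4) reads
$$\frac\mu{\lambda^2}=\frac32+\frac j2+\frac1j .$$
The right side is smallest at $j=\sqrt2$, which proves the last assertion.

Put $p=\lambda/2$ and $q=\alpha-p$, so that $q>2p$. Equation (4) becomes
$$\frac\mu2=\frac{pq(q-p)}{q-2p},\qquad\text{and in particular}\qquad\frac\mu2>p\alpha>pq.\tag{18}$$

**Upper bound.** Let $a=\frac12d(x,X^*)^2$ and $K=\frac12|\dot x|^2$, and let $\Pi$ be the projection onto $X^*$. Then $a'=\langle x-\Pi x,\dot x\rangle$, and $\mathrm{Id}-\Pi$ is $1$-Lipschitz. By convexity, almost everywhere,
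$$a''+\alpha a'\le2K-F(x).$$
Define $\mathcal L=F(x)+K+qa'+q(q-p)a$. Using $E_x'=-2\alpha K$ and (18), we find
$$\mathcal L'+\lambda\mathcal L\le-(q-2p)\big(F(x)-\mu a\big)\le0 .$$
Since $q|a'|\le K+q^2a$ and $\mu a\le F(x)$, we also have
$$\tfrac12F(x)\le F(x)-pqa\le\mathcal L\le2(1+\alpha^2/\mu)E_x .$$
The first item now follows from (3).

**Lower bound.** We construct relaxed solutions with arbitrarily small defect and with
$$U=\frac\mu2e^{-\lambda t},\qquad K=\frac pqU,\qquad E_0=\frac{\mu\alpha}{2q}.$$
These functions satisfy (R2) exactly.

The function $c_0(u)=(1+p|u|)e^{-p|u|}$ is of class $C^2$. Its Fourier transform $4p^3/(p^2+\omega^2)^2$ is positive, and $c_0(0)=1$, $-c_0''(0)=p^2$. A direct computation gives
$$(p+\partial)(q-\partial)c_0(u)=e^{-p|u|}\big[p\alpha+p^2(q-p)(|u|-u)\big]\le p\alpha\,e^{-pu}.$$
For $u<0$, the last inequality uses $1+2p|u|\le e^{2p|u|}$.

Let $c$ be the convolution of $c_0$ with a centered Gaussian density of small variance. Then $c(0)\le1$, $c(0)$ is arbitrarily close to $1$, and $-c''(0)\le p^2$. By (18),
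$$(p+\partial)(q-\partial)c(u)<\tfrac\mu2e^{-pu}\qquad(u\in\mathbb R).$$
By Bochner's theorem, there is a $C^\infty$ curve $\xi$ in a Hilbert space with $\langle\xi_s,\xi_t\rangle=c(t-s)$. Set $y_t=e^{-pt}\xi_t$ and $G=-\ddot y-\alpha\dot y$. Then
$$\tfrac\mu2|y|^2\le U,\qquad|\dot y_t|^2\le2p^2e^{-\lambda t}\le2K_t,$$
$$\langle G_s,y_t\rangle=e^{-p(s+t)}\big[(p+\partial)(q-\partial)c\big](t-s)<U_t,$$
and, by (18),
$$(\partial^2+\alpha\partial)\tfrac12|y|^2=-c(0)\,p(q-p)e^{-\lambda t}=c(0)(2K-U).\tag{19}$$

Project $y$ orthogonally onto a finite-dimensional subspace, so that it changes very little in $C^2([0,T+1])$. The three inequalities persist, and (19) holds up to an arbitrarily small uniform error. On this subspace, define
$$F(z)=\max\Big(\tfrac\mu2|z|^2,\ \max_{0\le s\le T+1}\langle G_s,z\rangle\Big).$$
Then $F\in\mathcal G_\mu$, $X^*=\{0\}$, and (R1) holds. For $a=\frac12|y-z|^2$, we have
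$$a''+\alpha a'=(\partial^2+\alpha\partial)\tfrac12|y|^2+\langle G,z\rangle,\qquad\langle G,z\rangle\le F(z).$$
By (19), condition (R3) therefore holds with an arbitrarily small defect.

Theorem 1, applied with $M=\mu$ and $R=1$, gives a smooth $\hat F\in\mathcal G_\mu$ and a solution $Z$ such that
$$\hat F(Z(t))\ge\frac\mu2e^{-\lambda(t+\varepsilon)}\ \text{ on }[0,T],\qquad E_Z(0)\le\frac{\mu\alpha}{2q}+\varepsilon .$$
Since $q/\alpha>2/3$, the second item follows by taking $\varepsilon$ small. ∎
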